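# Dimension-Free Acceleration in Distributed Optimization via a Heavy Ball of Variable Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed minimization of strongly convex, possibly nonsmooth functions of a probability vector, with each function accessed only through its conjugate. Already on the Kullback–Leibler barycenter problem, every fixed-coefficient discretization of the dual heavy-ball ODE loses a factor of the dimension. We show that this loss disappears when the mass of the ball is given by the agents' current probability vectors. The resulting method uses one oracle call and one exchange per iteration, and converges at the rate $\mathcal O(N^{-2})$ with no dependence on the dimension. Matching lower bounds determine the dimension-free round complexity on path networks up to absolute constants.

## I. Introduction

Accelerated methods for optimization over networks are often obtained by applying momentum to the dual of the consensus problem [4], [5]. Zhang, Uribe, Mokhtari and Jadbabaie [1] gave this approach a mechanical form. In their method the dual variable follows the heavy-ball ODE, which the agents integrate with a Runge–Kutta scheme. One of their test problems is the Kullback–Leibler (KL) barycenter of distributions on $p$ points.

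In that example the ball has unit mass in every coordinate. The force on a coordinate, however, is a difference of two probabilities, typically of order $1/p$. The ball is therefore far too heavy in most coordinates. It cannot be made uniformly lighter, because some coordinates may carry probability of order one. This suggests a question: *what should the mass of the heavy ball be?*

Our answer is that the mass should be the current primal iterate, and that the kinetic energy per unit mass should be subtracted from the argument of the conjugate oracle. Suppose that the local objectives are $\mu$-strongly convex in the Hellinger distance, and differ from a common function by convex terms that are $M$-Lipschitz in $\ell_1$. Let $\chi$ be the condition number of the network. After a warm-up, the error of our method is $\mathcal O(\chi M^2/(\mu N^2))$, and neither the rate nor the warm-up depends on $p$. The corresponding Euclidean bound is $p$ times larger. For $M\ge\mu$, we show that the number of rounds needed on a path to reach accuracy $\epsilon$ in all dimensions is

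$$
\Theta\!\left(\sqrt\chi\left(\frac M\mu\log\frac M\epsilon+\frac{M}{\sqrt{\mu\epsilon}}\right)\right).\tag{1}
$$

Our method attains (1) on paths and cycles, and attains it within a factor $\log n$ on every network of $n$ agents.

Section II states the problem, and Section III gives the dual oracle and the assumptions. Section IV derives the algorithm, which is analyzed in Section V. Section VI proves the lower bounds, and Section VII lists open questions.

**Related work.** The ODE model of acceleration used here is due to Su, Boyd and Candès [3], and its Runge–Kutta discretization to [2]. The accelerated distributed methods of [1], [4], [5], [6] measure the multipliers in the Euclidean norm. So does the decentralized mirror-prox method of [8], although its primal steps may be entropic. The cost of this choice is visible for entropic Wasserstein barycenters, where [7] obtains either $1/(\mu\epsilon)$ iterations without acceleration or $\sqrt{p/(\mu\epsilon)}$ iterations with it. Passing to the $\ell_\infty$ norm does not by itself help, since general $\ell_\infty$-smooth functions admit essentially no acceleration [9].

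The closest earlier work is Sherman's area convexity [10]. It overcomes the $\ell_\infty$ barrier for bilinear games by weighting squared dual variables with primal variables, and our kinetic energy is this term. The idea has been applied to optimal transport [11] and to centralized Wasserstein barycenters [12]. Jambulapati, Jin, Sidford and Tian [13] used it to solve entropy-regularized bilinear games in $\tilde{\mathcal O}(1/\sqrt{\mu\epsilon})$ iterations. These methods have an explicit bilinear objective, take proximal steps in a joint regularizer, and lose factors logarithmic in the dimension. Our method treats black-box nonsmooth objectives, needs only the oracle of [1], and loses no such factor.

Metrics based on the current marginals also appear in accelerated matrix scaling [14], [15]. Our estimate of the potential energy follows the regret view of acceleration in [16]. The lower bounds use a resisting oracle [18] and the split chain of Arjevani and Shamir [17], with links adapted to the simplex. Table I compares the rates.

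| Approach | Objective error after $N$ rounds |
|---|---|
| Runge–Kutta of order $s$ [1] | $\mathcal O(N^{-s/(s+1)})$, with Euclidean constants |
| Euclidean dual acceleration [5], [7] | $\tilde{\mathcal O}(p\chi M^2/(\mu N^2))$ |
| Any fixed coefficients, $n=2$, $\mu=1$ (Theorem 8) | $\Omega(M^2\min\{1,p/N^2\})$ |
| This work, after warm-up (Theorem 6) | $\mathcal O(\chi M^2/(\mu N^2))$ |
| Any deterministic method on a path, large $N$ (Theorem 9) | $\Omega(\chi M^2/(\mu N^2))$ |

*Table I. Rates on the simplex in $\mathbb R^p$.*

**Notation.** The probability simplex in $\mathbb R^p$ is $\Delta$. Bold letters denote arrays with $p$ columns. Products, quotients, squares and absolute values of arrays are entrywise, and $\langle\cdot,\cdot\rangle$ is the sum of entrywise products. The norm $\|\cdot\|_\infty$ is the largest absolute entry. For nonnegative arrays, $H^2(u,v)=\sum(\sqrt u-\sqrt v)^2$, summed over all entries. We use the standard inequalities

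$$
\tfrac14\|u-v\|_1^2\le H^2(u,v)\le D_{KL}(u\|v),\qquad u,v\in\Delta .\tag{2}
$$

## II. Problem Formulation

There are $n\ge2$ agents on a connected undirected graph with Laplacian $L$ and maximum degree $d_{\max}$. We put $\chi=\lambda_{\max}(L)/\lambda^+_{\min}(L)$. Agent $i$ holds a closed proper convex function $f_i$ with domain in $\Delta$. The goal is to solve

$$
\min_{x\in\Delta}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).
$$

Let $\mathbf x\in\mathbb R^{n\times p}$ have the local copies $x_i$ as its rows, and let $F(\mathbf x)=\sum_i f_i(x_i)$. We express consensus as $B\mathbf x=0$. A second matrix $C$ will assign masses to the multipliers of this constraint.

**Definition 1.** Let $\rho,\nu\ge1$. Matrices $B,C\in\mathbb R^{E\times n}$ form a *$(\rho,\nu)$-pair* if:

1. $B\mathbf 1=0$, $|B|\le C$ entrywise, and each column of $C$ sums to at most $1$.
2. For every $g\in\mathbb R^n$ with $g\perp\mathbf 1$, there is $y\in\mathbb R^E$ with $B^\top y=g$, $\|y\|_\infty\le\rho\|g\|_\infty$ and $\langle C\mathbf 1,y^2\rangle\le\nu\|g\|_2^2$.

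**Lemma 1.** (a) *Edge pair.* Let $B_0$ be the signed edge–vertex incidence matrix. Then $B=B_0/d_{\max}$ and $C=|B|$ form a pair with $\rho=nd_{\max}/2$ and $\nu=2\chi$.

(b) *Chebyshev pair.* There is a pair with $\rho=4$ and $\nu=16$ in which $B$ and $C$ are polynomials in $L$ of degree $\mathcal O(\sqrt\chi\log n)$.

*Proof.* (a) Condition 1 is immediate. Take $y=d_{\max}B_0L^+g$, so that $B^\top y=g$. The flow $B_0L^+g$ comes from a potential and is therefore acyclic. Hence no edge carries more than the total supply $\|g\|_1/2\le n\|g\|_\infty/2$. Since $d_{\max}\le\lambda_{\max}(L)$, we also have
$$
\langle C\mathbf 1,y^2\rangle=2d_{\max}\,g^\top L^+g\le2\chi\|g\|_2^2 .
$$

(b) As in [4], take a scaled Chebyshev polynomial $P$ of the stated degree, with $P(0)=1$ and $|P|\le1/(2n)$ on the nonzero spectrum of $L$. Put $W=P(L)$ and $W_0=W-\mathbf 1\mathbf 1^\top/n$. The spectral norm of $W_0$, and hence the absolute value of each entry, is at most $1/(2n)$. Thus $W$ is nonnegative and doubly stochastic, and $B=(I_n-W)/2$, $C=(I_n+W)/2$ satisfy condition 1. The operator norm of $W_0$ is at most $1/2$ in both $\ell_2$ and $\ell_\infty$, so $y=2\sum_{k\ge0}W_0^kg$ satisfies condition 2. ∎

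## III. Dual Domain Representation

As in [1], agent $i$ accesses its objective through the *conjugate oracle*
$$
x_i(z)=\arg\max_x\{\langle z,x\rangle-f_i(x)\}.
$$
We write $\mathbf x(\mathbf z)$ for the array with rows $x_i(z_i)$. The dual function $\varphi(\mathbf y)=\max_{\mathbf x}\{\langle\mathbf y,B\mathbf x\rangle-F(\mathbf x)\}$ has gradient $B\,\mathbf x(B^\top\mathbf y)$.

**Assumption 1.** There is $\mu>0$ such that, for all $i$, all $u,x\in\Delta$ and all $z\in\partial f_i(x)$,
$$
f_i(u)\ge f_i(x)+\langle z,u-x\rangle+\mu H^2(u,x).
$$

**Assumption 2.** We have $f_i=\psi+g_i$, where $\psi$ is closed, proper and convex with domain in $\Delta$, and each $g_i:\mathbb R^p\to\mathbb R$ is convex and $M$-Lipschitz in $\ell_1$.

The agents do not need to know this decomposition. By (2), Assumption 1 holds whenever $f_i(x)-\mu\sum_j [x]_j\log [x]_j$ is convex. For the KL barycenter, $f_i=D_{KL}(\cdot\|q_i)$, the assumptions hold with $\mu=1$ and $M=\max_i\|\log(q_i/\pi)\|_\infty$, for any positive $\pi\in\Delta$. That problem can also be solved by averaging the vectors $\log q_i$. The assumptions remain valid, with a larger $M$, when each agent adds an arbitrary convex Lipschitz loss, such as a total variation penalty or a maximum of expected costs.

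Assumption 1 makes the oracle single-valued. Since $\mathbf z\in\partial F(\mathbf x(\mathbf z))$, it gives

$$
F(\mathbf u)\ge F(\mathbf x(\mathbf z))+\langle\mathbf z,\mathbf u-\mathbf x(\mathbf z)\rangle+\mu H^2(\mathbf u,\mathbf x(\mathbf z)).\tag{3}
$$

Let $x^*$ minimize $f$. Let $\mathbf x^*$ have all rows equal to $x^*$, and put $\mathbf m^*=C\mathbf x^*$. We measure dual error by

$$
\Phi(\mathbf z):=\langle\mathbf z,\mathbf x(\mathbf z)-\mathbf x^*\rangle-F(\mathbf x(\mathbf z))+F(\mathbf x^*)\ \ge\ \mu H^2(\mathbf x(\mathbf z),\mathbf x^*),\tag{4}
$$

where the inequality follows from (3). This definition makes sense even when the rows of $\mathbf z$ do not sum to zero.

The next lemma shows that multipliers have dimension-free size when they are weighted by $\mathbf m^*$.

**Lemma 2.** Let $s_1,\dots,s_n\in[-\sigma,\sigma]^p$ have mean $\bar s$. There is $\mathbf y$ such that $B^\top\mathbf y$ has rows $s_i-\bar s$, and
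$$
\|\mathbf y\|_\infty\le2\rho\sigma,\qquad\langle\mathbf m^*,\mathbf y^2\rangle\le n\nu\sigma^2 .
$$

*Proof.* Each column of the centered array is orthogonal to $\mathbf 1$, has entries bounded by $2\sigma$, and has squared Euclidean norm at most $n\sigma^2$. Apply Definition 1 to column $j$ to obtain column $y^{(j)}$ of $\mathbf y$. Then
$$
\langle\mathbf m^*,\mathbf y^2\rangle=\sum_j[x^*]_j\,\langle C\mathbf 1,(y^{(j)})^2\rangle\le n\nu\sigma^2 .\qquad∎
$$

With unit mass, this average over $j$ becomes a sum, which is the source of the factor $p$ in Table I. The ideal mass $\mathbf m^*$ is unknown, so the algorithm will use its current estimate. The following lemma bounds the cost of changing that estimate.

**Lemma 3.** Let $\mathbf u,\mathbf v\ge0$, $c>0$ and $\|\boldsymbol\delta\|_\infty\le2c$. Then
$$
c\,\big\langle C|\mathbf u-\mathbf v|,|\boldsymbol\delta|\big\rangle\le\tfrac14\langle C\mathbf v,\boldsymbol\delta^2\rangle+6c^2H^2(\mathbf u,\mathbf v).
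$$

*Proof.* For scalars $u,v\ge0$, put $s=|\sqrt u-\sqrt v|$. Then $|u-v|\le2s\sqrt v+s^2$. For $|\delta|\le2c$, it follows that
$$
c|\delta||u-v|\le\tfrac14v\delta^2+4c^2s^2+2c^2s^2 .
$$
Apply this to $(u_{ij},v_{ij},\delta_{ej})$, multiply by $C_{ei}$, and sum over $e,i,j$, using $\sum_eC_{ei}\le1$. ∎

## IV. Algorithm

### A. The heavy ball with unit mass

Let $A(t)=t^2/4$ and $\mathbf w=\mathbf y+\frac t2\dot{\mathbf y}$. The heavy-ball ODE $\ddot{\mathbf y}+\frac3t\dot{\mathbf y}+\nabla\varphi(\mathbf y)=0$ is then equivalent to
$$
\tfrac{d}{dt}(A\mathbf y)=\dot A\,\mathbf w,\qquad\dot{\mathbf w}=-\dot A\,B\mathbf x,\qquad\mathbf x=\mathbf x(B^\top\mathbf y).
$$
The method of [1] integrates a variant with friction $5/t$ and $B=\sqrt L$.

### B. The heavy ball with variable mass

We give the ball the mass $\mathbf m=C\mathbf x$ and consider

$$
\tfrac{d}{dt}(A\mathbf y)=\dot A\,\mathbf w,\qquad\tfrac d{dt}(\mathbf m\mathbf w)=-\dot A\,B\mathbf x,\qquad\mathbf x=\mathbf x\Big(B^\top\mathbf y-\tfrac1{2A}C^\top\mathbf w^2\Big).\tag{5}
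$$

The force now acts on the momentum $\mathbf m\mathbf w$. The kinetic energy $\frac12\langle C\mathbf x,\mathbf w^2\rangle$ depends on $\mathbf x$, so the agents must account for it when choosing $\mathbf x$. Because this energy is linear in $\mathbf x$, they can do so by shifting the argument of the same oracle. System (5) serves only as motivation, and the proofs concern the discrete method.

### C. Distributed discretization

We keep $\mathbf w$ in a box of radius $R$. Let

$$
K=\lceil120R/\mu\rceil,\qquad A_k=\frac{\mu(k+K)^2}{120},\qquad a_0=0,\qquad a_k=A_k-A_{k-1}\quad(k\ge1).
$$

Since $R\le\mu(k+K)/120$ and $a_k\le2\mu(k+K)/120$, we have

$$
6R^2+6(a_k+R)^2\le\tfrac12\mu A_k\qquad(k\ge0).\tag{6}
$$

---

**Algorithm 1.** Distributed heavy ball with variable mass

*Input:* a pair $(B,C)$, numbers $\mu,R>0$, and integers $J\ge0$, $N\ge1$.

An *epoch* of length $N'$ started at $\mathbf z_0$ sets $\mathbf Y_0=A_0\mathbf z_0$ and $\mathbf w_0=\mathbf m_0\mathbf w_0=0$. For $k=1,\dots,N'$, it performs:

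1. $\mathbf z_k=\big(\mathbf Y_{k-1}+a_kB^\top\mathbf w_{k-1}-\frac12C^\top\mathbf w_{k-1}^2\big)/A_k$
2. $\mathbf x_k=\mathbf x(\mathbf z_k)$ and $\mathbf m_k=C\mathbf x_k$
3. $\mathbf w_k=\operatorname{clip}_{[-R,R]}\big((\mathbf m_{k-1}\mathbf w_{k-1}-a_kB\mathbf x_k)/\mathbf m_k\big)$
4. $\mathbf Y_k=\mathbf Y_{k-1}+a_kB^\top\mathbf w_k$

Run $J$ warm-up epochs of length $K$, followed by one epoch of length $N$. The first epoch starts at $0$, and each later epoch starts at the last $\mathbf z_k$ of the preceding one.

*Output:* $\mathbf x_N$ and $\bar{\mathbf x}=\sum_{k=1}^Na_k\mathbf x_k/(A_N-A_0)$ from the last epoch.

---

Where an entry of $\mathbf m_k$ is zero, line 3 means $R$ times the sign of the numerator. In all cases $\mathbf w_k$ minimizes $\frac12\langle\mathbf m_k,\mathbf w^2\rangle-\langle\mathbf m_{k-1}\mathbf w_{k-1}-a_kB\mathbf x_k,\mathbf w\rangle$ over the box. Therefore

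$$
a_k\langle B\mathbf x_k,\mathbf w_k-\mathbf y\rangle\le\langle\mathbf m_k\mathbf w_k-\mathbf m_{k-1}\mathbf w_{k-1},\mathbf y-\mathbf w_k\rangle\qquad\text{if }\|\mathbf y\|_\infty\le R.\tag{7}
$$

**Remark 4.** With the edge pair, each agent stores the rows of $\mathbf w$ and $\mathbf m$ for its incident edges. It calls its oracle once and sends the answer to its neighbors, after which both endpoints of each edge can execute line 3. An iteration thus costs one round. With the Chebyshev pair, it costs one oracle call per agent and $\mathcal O(\sqrt\chi\log n)$ rounds.

## V. Convergence Analysis

We first bound the progress of one epoch. For a multiplier $\mathbf y$, put
$$
\Lambda_{\mathbf y}(\mathbf x)=F(\mathbf x)-F(\mathbf x^*)-\langle\mathbf y,B\mathbf x\rangle .
$$

**Lemma 5.** Under Assumption 1, an epoch of any length $N$, started at any $\mathbf z_0$, satisfies

$$
\sum_{k=1}^Na_k\Lambda_{\mathbf y}(\mathbf x_k)+\tfrac12A_N\Phi(\mathbf z_N)\le A_0\Phi(\mathbf z_0)+\tfrac12\langle\mathbf m^*,\mathbf y^2\rangle\tag{8}
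$$

for every $\mathbf y$ with $\|\mathbf y\|_\infty\le R$.

*Proof.* Set $\mathbf x_0=\mathbf x(\mathbf z_0)$, $\mathbf m_0=C\mathbf x_0$ and $\mathbf w_{-1}=0$. For $k\ge0$, define
$$
\boldsymbol\delta_k=\mathbf w_k-\mathbf w_{k-1},\qquad D_k=\langle\mathbf m_k,\boldsymbol\delta_k^2\rangle,\qquad\mathbf Z_k=\mathbf Y_k-\tfrac12C^\top\mathbf w_k^2 .
$$
Lines 1 and 4 give
$$
\mathbf e_k:=\mathbf Z_k-A_k\mathbf z_k=a_kB^\top\boldsymbol\delta_k-\tfrac12C^\top\big((\mathbf w_k+\mathbf w_{k-1})\boldsymbol\delta_k\big).
$$
Hence $|\mathbf e_k|\le(a_k+R)\,C^\top|\boldsymbol\delta_k|$. Since $\|\boldsymbol\delta_k\|_\infty\le2R$, Lemma 3 yields, for every $\mathbf u\ge0$,

$$
|\langle\mathbf e_k,\mathbf u-\mathbf x_k\rangle|\le\tfrac14D_k+6(a_k+R)^2H^2(\mathbf u,\mathbf x_k).\tag{9}
$$

We use the energy $\mathcal E_k=U_k+V_k+\frac14D_k$, where
$$
\begin{aligned}
U_k&=\langle\mathbf Z_k,\mathbf x_k-\mathbf x^*\rangle-A_k\big(F(\mathbf x_k)-F(\mathbf x^*)\big)=A_k\Phi(\mathbf z_k)+\langle\mathbf e_k,\mathbf x_k-\mathbf x^*\rangle,\\
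V_k&=\langle\mathbf m_k\mathbf w_k,\mathbf w_k-\mathbf y\rangle-\tfrac12\langle\mathbf m^*,\mathbf w_k^2\rangle .
\end{aligned}
$$
In particular, $\mathcal E_0=A_0\Phi(\mathbf z_0)$.

***Step 1: Bound the change in $U_k$.*** Write $H_k^2=H^2(\mathbf x_k,\mathbf x_{k-1})$. By definition,
$$
\begin{aligned}
U_k-U_{k-1}={}&\langle\mathbf Z_k-\mathbf Z_{k-1},\mathbf x_k-\mathbf x^*\rangle-a_k\big(F(\mathbf x_k)-F(\mathbf x^*)\big)\\
&+\langle\mathbf Z_{k-1},\mathbf x_k-\mathbf x_{k-1}\rangle-A_{k-1}\big(F(\mathbf x_k)-F(\mathbf x_{k-1})\big).
\end{aligned}
$$
By (3) at $\mathbf z_{k-1}$, the second line is at most $\langle\mathbf e_{k-1},\mathbf x_k-\mathbf x_{k-1}\rangle-\mu A_{k-1}H_k^2$. By (9) and (6), this is at most $\frac14D_{k-1}-6R^2H_k^2$. In the first line, use $B\mathbf x^*=0$ and
$$
\mathbf Z_k-\mathbf Z_{k-1}=a_kB^\top\mathbf w_k-\tfrac12C^\top(\mathbf w_k^2-\mathbf w_{k-1}^2).
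$$
We obtain

$$
\begin{aligned}
U_k-U_{k-1}+a_k\Lambda_{\mathbf y}(\mathbf x_k)\le{}&a_k\langle B\mathbf x_k,\mathbf w_k-\mathbf y\rangle-\tfrac12\langle\mathbf m_k-\mathbf m^*,\mathbf w_k^2-\mathbf w_{k-1}^2\rangle\\
&+\tfrac14D_{k-1}-6R^2H_k^2 .
\end{aligned}\tag{10}
$$

***Step 2: Add the change in $V_k$.*** By (7) and the definition of $V_k$,
$$
a_k\langle B\mathbf x_k,\mathbf w_k-\mathbf y\rangle+V_k-V_{k-1}\le\langle\mathbf m_{k-1},\mathbf w_{k-1}\boldsymbol\delta_k\rangle-\tfrac12\langle\mathbf m^*,\mathbf w_k^2-\mathbf w_{k-1}^2\rangle .
$$
When we add this to (10), the terms in $\mathbf m^*$ cancel. Since $\mathbf w_k^2-\mathbf w_{k-1}^2=2\mathbf w_{k-1}\boldsymbol\delta_k+\boldsymbol\delta_k^2$, the result is
$$
\mathcal E_k-\mathcal E_{k-1}+a_k\Lambda_{\mathbf y}(\mathbf x_k)\le\langle\mathbf m_{k-1}-\mathbf m_k,\mathbf w_{k-1}\boldsymbol\delta_k\rangle-\tfrac14D_k-6R^2H_k^2 .
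$$
The right side is nonpositive by Lemma 3, applied with $c=R$, $\mathbf u=\mathbf x_{k-1}$ and $\mathbf v=\mathbf x_k$. Summing over $k$ gives

$$
\sum_{k=1}^Na_k\Lambda_{\mathbf y}(\mathbf x_k)+\mathcal E_N\le A_0\Phi(\mathbf z_0).\tag{11}
$$

***Step 3: Bound $\mathcal E_N$ from below.*** Write $H_*^2=H^2(\mathbf x_N,\mathbf x^*)$. By (9) with $\mathbf u=\mathbf x^*$,
$$
U_N+\tfrac14D_N\ge A_N\Phi(\mathbf z_N)-6(a_N+R)^2H_*^2 .
$$
By Lemma 3 with $c=R$, $\mathbf v=\mathbf x^*$ and $\boldsymbol\delta=\mathbf w_N-\mathbf y$,
$$
\begin{aligned}
V_N&=\langle\mathbf m_N-\mathbf m^*,\mathbf w_N(\mathbf w_N-\mathbf y)\rangle+\tfrac12\langle\mathbf m^*,(\mathbf w_N-\mathbf y)^2\rangle-\tfrac12\langle\mathbf m^*,\mathbf y^2\rangle\\
&\ge-6R^2H_*^2-\tfrac12\langle\mathbf m^*,\mathbf y^2\rangle .
\end{aligned}
$$
Adding these bounds and using (6) and (4), we get $\mathcal E_N\ge\frac12A_N\Phi(\mathbf z_N)-\frac12\langle\mathbf m^*,\mathbf y^2\rangle$. Together with (11), this proves (8). ∎

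We now choose multipliers in (8) to obtain the main result.

**Theorem 6.** Let Assumptions 1 and 2 hold. Run Algorithm 1 with a $(\rho,\nu)$-pair and any $R\ge4\rho M$. Put $\tilde x=\frac1n\sum_i\bar x_i$ and
$$
\varepsilon_N=\frac{300\,\nu M^2}{\mu N^2}+\frac{4K^2}{2^JN^2}\min\Big\{M,\frac{M^2}{\mu}\Big\}.
$$
Then the following bounds hold.

(i) Consensus distance:
$$
\frac1n\sum_i\|\bar x_i-\tilde x\|_1\le\frac{\varepsilon_N}M .
$$

(ii) Distance of the last iterate to the optimum:
$$
\frac1nH^2(\mathbf x_N,\mathbf x^*)\le\frac{2\varepsilon_N}\mu .
$$

(iii) Suboptimality of the global objective at the local outputs:
$$
\frac1n\sum_if(\bar x_i)-f(x^*)\le\varepsilon_N .
$$

In particular, if $2^J\ge K^2$, then $\varepsilon_N\le304\,\nu M^2/(\mu N^2)$ for every $N\ge1$.

*Proof.* Let $\Gamma=n\nu M^2$.

***Step 1: Choose an optimal multiplier.*** The $g_i$ are finite everywhere, so the subdifferential sum rule gives $s_i\in\partial g_i(x^*)$ whose mean satisfies $-\bar s\in\partial\psi(x^*)$. We have $\|s_i\|_\infty\le M$ and $s_i-\bar s\in\partial f_i(x^*)$. Lemma 2 provides $\mathbf y^*$ with
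$$
B^\top\mathbf y^*\in\partial F(\mathbf x^*),\qquad\|\mathbf y^*\|_\infty\le R,\qquad\langle\mathbf m^*,(\mathbf y^*)^2\rangle\le\Gamma .
$$
Since $B\mathbf x^*=0$, the subgradient inequality gives $\Lambda_{\mathbf y^*}\ge0$.

Let $t_i=\|x_i(0)-x^*\|_1\le2$. Assumption 1 at $x^*$ and (2) give $f_i(x^*)-f_i(x_i(0))\le2Mt_i-\mu t_i^2/4$. Hence

$$
\Phi(0)\le4n\min\{M,M^2/\mu\}.\tag{12}
$$

***Step 2: Analyze the warm-up.*** In an epoch of length $K$ we have $A_K=4A_0$. Inequality (8) with $\mathbf y=\mathbf y^*$ therefore gives
$$
A_0\Phi(\mathbf z_K)\le\tfrac12A_0\Phi(\mathbf z_0)+\Gamma/4 .
$$
By induction, the starting point of the last epoch satisfies $A_0\Phi(\mathbf z_0)\le2^{-J}A_0\Phi(0)+\Gamma/2$. Since $A_0=\mu K^2/120$ and $A_N-A_0\ge\mu N^2/120$, it follows from (12) that

$$
\frac{A_0\Phi(\mathbf z_0)+2\Gamma}{A_N-A_0}\le n\varepsilon_N .\tag{13}
$$

***Step 3: Bound the distance to the optimum.*** Apply (8) with $\mathbf y=\mathbf y^*$ to the last epoch. By (13), $\Phi(\mathbf z_N)\le2n\varepsilon_N$. Claim (ii) follows from (4).

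***Step 4: Bound the consensus distance and the suboptimality.*** Choose $s_i'\in\partial g_i(\tilde x)$. Apply Lemma 2, with $\sigma=2M$, to the vectors
$$
s_i=s_i'-M\operatorname{sign}(\bar x_i-\tilde x).
$$
The resulting $\mathbf y$ satisfies $\|\mathbf y\|_\infty\le R$ and $\frac12\langle\mathbf m^*,\mathbf y^2\rangle\le2\Gamma$. By convexity of $\Lambda_{\mathbf y}$, (8) and (13), we have $\Lambda_{\mathbf y}(\bar{\mathbf x})\le n\varepsilon_N$.

Also $\langle\mathbf y,B\bar{\mathbf x}\rangle=\sum_i\langle s_i,\bar x_i-\tilde x\rangle$. With $g=\frac1n\sum_ig_i$, the subgradient inequalities for the $g_i$ at $\tilde x$ now give
$$
\frac1n\sum_i\Big(\psi(\bar x_i)+g(\tilde x)+M\|\bar x_i-\tilde x\|_1\Big)-f(x^*)\le\varepsilon_N .
$$
By Jensen's inequality, $\frac1n\sum_i\psi(\bar x_i)+g(\tilde x)\ge f(\tilde x)\ge f(x^*)$, which proves (i). Since $g$ is $M$-Lipschitz, the $i$th summand is at least $f(\bar x_i)$, which proves (iii). ∎

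Taking $\mathbf y=0$ in (8) also gives $\frac1n(F(\bar{\mathbf x})-F(\mathbf x^*))\le\varepsilon_N$. This is the error measure of [1], evaluated at the averaged iterate.

**Corollary 7.** Let $M\ge\mu$ and $\epsilon\le M/2$. Algorithm 1 achieves $\varepsilon_N\le\epsilon$ in
$$
\mathcal O\Big(\rho\,\frac M\mu\log\frac M\epsilon+\sqrt\nu\,\frac M{\sqrt{\mu\epsilon}}\Big)
$$
iterations. On paths and cycles, the edge pair uses at most the order of rounds in (1). On every graph, the Chebyshev pair uses at most $\mathcal O(\log n)$ times that order.

*Proof.* Take $R=4\rho M$, $J=\lceil\log_2(8M/\epsilon)\rceil$ and $N=\max\{K,\lceil M\sqrt{600\nu/(\mu\epsilon)}\rceil\}$. Each term of $\varepsilon_N$ is at most $\epsilon/2$, and there are $JK+N$ iterations. The round counts follow from Lemma 1 and Remark 4, since $\chi=\Theta(n^2)$ on paths and cycles. ∎

On every graph, the edge pair has leading term $\sqrt\chi M/\sqrt{\mu\epsilon}$ as $\epsilon\to0$. The parameter $\rho$ affects only the logarithmic term.

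## VI. Lower Bounds

### A. Fixed coefficients lose a factor of the dimension

A *fixed-coefficient method* has the form
$$
\mathbf z_0=0,\qquad\mathbf z_k=-\sum_{l<k}c_{kl}\,L\,\mathbf x(\mathbf z_l),\qquad\hat{\mathbf x}=\sum_{k=0}^N\theta_k\,\mathbf x(\mathbf z_k),
$$
where the $c_{kl}$ are real numbers and the $\theta_k$ are convex weights. They may depend on $N$, $p$, the graph and prior bounds on the instance, but not on the instance itself. This class contains the dual gradient and Nesterov methods. It also contains the method of [1] for every explicit tableau and step size, with each stage counted as a step.

**Theorem 8.** Let $n=2$, $p\ge3$ and $N\ge1$, and fix such a method. For every sufficiently small $M>0$, there is a KL barycenter problem satisfying Assumptions 1 and 2 with $\mu=1$ on which
$$
f(\hat x_i)-f(x^*)\ge\frac{M^2}{300}\min\Big\{1,\frac p{N^2}\Big\},\qquad i=1,2 .
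$$

*Proof.* Define $P_k(\lambda)=1-2\lambda\sum_{l<k}c_{kl}P_l(\lambda)$ and $P=\sum_k\theta_kP_k$. Then $\deg P\le N$ and $P(0)=1$. Markov's polynomial inequality on $[0,1/4]$ states that $\max|P'|\le8N^2\max|P|$. Moving a maximizer of $|P|$ to $1/(16N^2)$ if necessary, we find
$$
\lambda\in[1/(16N^2),1/4]\qquad\text{with}\qquad|P(\lambda)|\ge1/2 .
$$

Put $s=\min\{\lfloor(p-1)/2\rfloor,\lfloor1/(4\lambda)\rfloor\}$. Then $2s<p$, $2s\lambda\le1/2$ and $s\lambda\ge\frac1{64}\min\{1,p/N^2\}$. Let $r\in\mathbb R^p$ have $s$ entries equal to $1$, $s$ entries equal to $-1$, and all others zero. Let $\pi\in\Delta$ equal $\lambda$ on the support of $r$ and be constant elsewhere. Define
$$
\pi_t=\pi e^{tr}/Z(t),\qquad Z(t)=1+2s\lambda(\cosh t-1).
$$

Take $q_1=\pi_M$ and $q_2=\pi_{-M}$. Then
$$
f_{1,2}(x)=D_{KL}(x\|\pi)+\log Z(M)\mp M\langle r,x\rangle,
$$
so the assumptions hold and $x^*=\pi$. We have $\pi_t-\pi_{-t}=2\lambda r\sinh t/Z(t)$. By induction, the oracle answers at step $k$ are therefore $\pi_{t_k}$ and $\pi_{-t_k}$, where
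$$
t_k=M-\sum_{l<k}c_{kl}\frac{2\lambda\sinh t_l}{Z(t_l)}=MP_k(\lambda)+\mathcal O(M^2)\qquad(M\to0).
$$
Thus $\hat x_{1,2}=\pi\pm MP(\lambda)\lambda r+\mathcal O(M^2)$. Expanding the divergence gives
$$
f(\hat x_i)-f(x^*)=D_{KL}(\hat x_i\|\pi)=s\lambda P(\lambda)^2M^2+\mathcal O(M^3).
$$
The coefficient of $M^2$ is at least $\frac1{256}\min\{1,p/N^2\}$, and the claim follows. ∎

On these problems, Algorithm 1 with the edge pair and the single choice $R=4$ has error $\mathcal O(M^2/N^2)$ for all $M\le1$ and all $p$, after a constant number of warm-up rounds.

### B. Both terms of the complexity are necessary

We now consider arbitrary deterministic algorithms. An $N$-round algorithm has local phases $0,\dots,N$, separated by exchanges of unrestricted messages between neighbors. In each phase, an agent makes at most $Q$ adaptive calls to its oracle, which may also return the value of the maximum. The bound $Q$ is arbitrary but independent of $p$. In phase $N$, agent $i$ outputs $\hat x_i\in\Delta$. The algorithm may know the graph, $\psi$, $\mu$ and $M$.

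**Theorem 9.** Consider such an algorithm on a path with $n\ge3$ agents, and let $T=\lceil5N/n\rceil+2$. In each case below, there are a dimension $p$ and an instance on which the stated bound holds for every $i$.

(a) Under Assumptions 1 and 2, if $T\ge M/(120\mu)$, then
$$
f(\hat x_i)-f(x^*)\ge\frac{M^2}{4800\,\mu T^2}.
$$

(b) Under Assumptions 1 and 2, if $M\ge240\mu$, then
$$
f(\hat x_i)-f(x^*)\ge\frac M{160}\,4^{-480\mu T/M}.
$$

(c) Keep Assumption 2, and weaken Assumption 1 by replacing $H^2(u,x)$ with $\frac14\|u-x\|_1^2$. If $T\ge M/(60\mu)$, then
$$
f(\hat x_i)-f(x^*)\ge\frac{M^2}{2400\,\mu T}.
$$

*Proof.* All three cases use one construction. Its parameters are integers $I,\ell\ge1$ with $I\ell\ge T$, masses $\beta_1\ge\dots\ge\beta_I>0$ with sum at most $1$, and numbers $\kappa>0$ and $\tau\in(0,1]$.

***Step 1: Construct the instances.*** Put $c=1+n((N+1)Q+1)$ and $b=4^\ell c$. Take $I$ blocks of $b$ coordinates and one extra coordinate. The domain of $\psi$ consists of the points $x\in\Delta$ whose $j$th block is $\beta_jv_j$ for a probability vector $v_j$. On this domain, set
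$$
\psi(x)=\kappa\sum_{j=1}^I\beta_jD_{KL}(v_j\|u),
$$
where $u$ is uniform on $b$ points. Up to a constant, $\psi$ is $\kappa$ times the negative entropy on its domain. Hence Assumption 1 holds with modulus $\kappa$ for any convex $g_i$.

For $1\le k\le I\ell$, we will choose $r_k\in[-1,1]^p$ supported on block $j(k)=\lceil k/\ell\rceil$. Define
$$
\xi_0\equiv\tau,\qquad\xi_k(x)=\frac{\langle r_k,x\rangle}{\beta_{j(k)}},\qquad h_k(x)=\frac M4\,\beta_{j(k)}\,|\xi_{k-1}(x)-\xi_k(x)| .
$$
Let $n_0=\lfloor n/3\rfloor\ge n/5$. Let $G_k$ consist of the first $n_0$ agents when $k$ is odd and the last $n_0$ agents when $k$ is even. In *instance $k$*, the function $g_i$ is the sum of those $h_l$ with $l\le k$ and $i\in G_l$. *Run $k$* is the execution of the algorithm on instance $k$.

We choose $r_k$ after observing run $k-1$. If $k$ is the first index of its block, let $S_k$ be that whole block. Otherwise, let $S_k$ be the set of coordinates where $r_{k-1}=1$. Take $r_k$ to be a vertex of the polytope of vectors in $[-1,1]^{S_k}$ that are orthogonal to $\mathbf 1$ and to every oracle answer and output of run $k-1$. Extend $r_k$ by zero outside $S_k$.

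This polytope contains $0$ and is defined by at most $c$ equations. Therefore at most $c$ entries of $r_k$ on $S_k$ differ from $\pm1$. Since the entries sum to zero, at least $|S_k|/2-c$ of them equal $1$. By induction within each block, $|S_k|\ge4c$, and this count is at least $|S_k|/4$. Consequently, each block has a set of at least $4^{-\ell}b$ coordinates on which all its vectors $r_k$ equal $1$.

To verify Assumption 2, fix a coordinate. As $k$ increases, the values of $r_k$ at this coordinate are zeros, then a possibly empty run of ones, then at most one other value in $[-1,1]$, and then zeros. Their total variation is at most $4$. Since the $\beta_j$ are nonincreasing, every subgradient of any sum of distinct $h_k$ has entries bounded by $M$.

***Step 2: Show that the algorithm does not reach the end of the chain.*** We claim that agent $i$ behaves identically in runs $k$ and $k-1$ during all phases
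$$
t<(k-1)n_0+\operatorname{dist}(i,G_k).
$$
For $k=1$, this holds because the two instances differ only on $G_1$ and information travels one edge per round.

Assume the claim for $k$. Consider an oracle answer received in run $k$ by an agent of $G_{k+1}$ during a phase $t<kn_0$. The two groups are at distance at least $n_0$, so this answer also occurs in run $k-1$. It is thus orthogonal to both $r_k$ and $r_{k+1}$, and $h_{k+1}$ vanishes there. Since $h_{k+1}\ge0$, adding $h_{k+1}$ to the agent's objective changes neither the maximizer nor the maximum value.

It follows that runs $k+1$ and $k$ agree at all agents before phase $kn_0$. Later differences originate in $G_{k+1}$ and travel one edge per round. This proves the claim for $k+1$.

Since $(I\ell-1)n_0>N$, runs $I\ell$ and $I\ell-1$ have the same outputs. On instance $I\ell$, every output therefore satisfies

$$
\xi_{I\ell}(\hat x_i)=0 .\tag{14}
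$$

We use this instance from now on. Its objective is

$$
f=\psi+\gamma\sum_{k=1}^{I\ell}\beta_{j(k)}|\xi_{k-1}-\xi_k|,\qquad\gamma=\frac{n_0M}{4n}\ge\frac M{20}.\tag{15}
$$

We may assume that $\hat x_i\in\operatorname{dom}\psi$, since its error is infinite otherwise.

***Step 3: Build comparison points.*** In block $j$, let $u_j'$ be uniform on the set where all the vectors $r_k$ of that block equal $1$. For $\eta\in[0,1]$, put $v_j^\eta=(1-\eta)u+\eta u_j'$. The choice $v_j=v_j^\eta$ makes $\xi_k=\eta$ for every index $k$ of the block. Moreover,

$$
D_{KL}(v_j^\eta\|u)\le\min\big\{\tfrac32\eta\ell,\ (4^\ell-1)\eta^2\big\}.\tag{16}
$$

The first bound follows from convexity and $\log4\le3/2$. The second holds because the KL divergence is at most the chi-square divergence.

***Step 4: Choose the parameters.***

For (a), take $I=T$, $\ell=1$, $\beta_j=1/T$, $\kappa=\mu$ and $\tau=M/(120\mu T)$. By (14), (15) and $\psi\ge0$, we have $f(\hat x_i)\ge M\tau/(20T)$. By (16), the point with $v_j=v_j^\tau$ for all $j$ has value at most $3\mu\tau^2$. The difference is $M^2/(4800\mu T^2)$.

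For (b), take $\ell=\lfloor M/(240\mu)\rfloor$, $I=\lceil T/\ell\rceil$, $\beta_j=2^{-j}$, $\kappa=\mu$ and $\tau=1$. Let $\eta_j=\xi_{j\ell}(\hat x_i)$, so that $\eta_0=1$ and $\eta_I=0$. Let $j$ be the first index with $\eta_j\le\eta_{j-1}/2$. Then $\eta:=\eta_{j-1}$ lies in $[2^{1-j},1]$.

Modify $\hat x_i$ by setting $v_{j'}=v_{j'}^\eta$ for all $j'\ge j$. This removes all the terms of the sum in (15) that belong to those blocks, and leaves the other terms unchanged. The saving in block $j$ alone is at least $M\beta_j\eta/40$. By (16), $\psi$ increases by at most $3\mu\ell\beta_j\eta\le M\beta_j\eta/80$. Hence
$$
f(\hat x_i)-f(x^*)\ge M\beta_j\eta/80\ge4^{-I}M/40 .
$$
Finally, $I\le1+480\mu T/M$, which gives (b).

For (c), take $I=1$, $\ell=T$, $\beta_1=\beta=M/(60\mu T)$, $\kappa=\mu\beta$ and $\tau=1$. For two points $x,x'$ of the domain, (2) gives
$$
\kappa H^2(x,x')=\mu\beta^2H^2(v_1,v_1')\ge\tfrac\mu4\|x-x'\|_1^2,
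$$
so the weakened assumption holds. We have $f(\hat x_i)\ge M\beta/20$, whereas the point with $v_1=v_1^1$ has value at most $\frac32\mu\beta^2T=M\beta/40$. The difference is $M^2/(2400\mu T)$. ∎

**Corollary 10.** There is an absolute constant $c_0>0$ with the following property. Let $M\ge\mu$ and $\epsilon\le c_0M$, and consider a path with $n\ge3$ agents. Under Assumptions 1 and 2, the least number of rounds in which a deterministic algorithm can guarantee $\frac1n\sum_if(\hat x_i)-f(x^*)\le\epsilon$ in all dimensions is given by (1).

*Proof.* The upper bound is Corollary 7. Suppose that $N$ rounds suffice. If $M\ge240\mu$, then Theorem 9(b) gives
$$
T\ge\frac M{480\mu}\log_4\frac M{160\epsilon},
$$
which is at least $M/(120\mu)$ for small $c_0$. If $M<240\mu$, then $T\ge2>M/(120\mu)$, and the first term of (1) is at most a constant times the second.

In both cases, Theorem 9(a) applies and gives $T\ge M/\sqrt{4800\mu\epsilon}$. For small $c_0$, this is at least $6$, so $N\ge n(T-3)/5\ge nT/10$. The claim follows from $\sqrt\chi=\Theta(n)$. ∎

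Theorem 9(c) explains the form of Assumption 1. Strong convexity in the $\ell_1$ norm, which is what Pinsker's inequality provides, allows no dimension-free rate faster than $1/N$. The instances in (b) and (c) have dimension exponential in $\ell$, so these two bounds do not rule out better guarantees that depend on $\log p$.

## VII. Conclusions and Future Work

On the simplex, a dual heavy ball with fixed coefficients loses a factor of the dimension, even for the KL barycenter. Using the primal iterate as the mass removes this factor without changing the oracle or the messages. On paths, the resulting dimension-free round complexity is optimal up to absolute constants, including its logarithmic term.

The method needs exact oracle answers, a lower bound on $\mu$ and an upper bound on $M$. We have not optimized its constants or tested it numerically, and our lower bounds cover deterministic algorithms only. We do not know whether (1) can be attained on every graph without the factor $\log n$. Another open direction is the extension to density matrices, where the mass and the multiplier no longer commute.

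## References

[1] J. Zhang, C. A. Uribe, A. Mokhtari, and A. Jadbabaie, "Achieving acceleration in distributed optimization via direct discretization of the heavy-ball ODE," arXiv:1811.02521, 2018.

[2] J. Zhang, A. Mokhtari, S. Sra, and A. Jadbabaie, "Direct Runge-Kutta discretization achieves acceleration," *NeurIPS*, 2018.

[3] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, 2016.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[5] C. A. Uribe, S. Lee, A. Gasnikov, and A. Nedić, "A dual approach for optimal algorithms in distributed optimization over networks," arXiv:1809.00710, 2018.

[6] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

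[7] A. Kroshnin, D. Dvinskikh, P. Dvurechensky, A. Gasnikov, N. Tupitsa, and C. A. Uribe, "On the complexity of approximating Wasserstein barycenter," arXiv:1901.08686, 2019.

[8] A. Rogozin, A. Beznosikov, D. Dvinskikh, D. Kovalev, P. Dvurechensky, and A. Gasnikov, "Decentralized distributed optimization for saddle point problems," arXiv:2102.07758, 2021.

[9] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[10] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *STOC*, 2017.

[11] A. Jambulapati, A. Sidford, and K. Tian, "A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport," *NeurIPS*, 2019.

[12] D. Dvinskikh and D. Tiapkin, "Improved complexity bounds in Wasserstein barycenter problem," *AISTATS*, 2021.

[13] A. Jambulapati, Y. Jin, A. Sidford, and K. Tian, "Regularized box-simplex games and dynamic decremental bipartite matching," arXiv:2204.12721, 2022.

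[14] Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson, "Much faster algorithms for matrix scaling," *FOCS*, 2017.

[15] L. Chen and Z. Xu, "Accelerating Sinkhorn for entropy-regularized optimal transport," arXiv:2605.30267, 2026.

[16] J.-K. Wang and J. Abernethy, "Acceleration through optimistic no-regret dynamics," *NeurIPS*, 2018.

[17] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[18] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
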